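# Rényi mutual information of matrix product density operators: A complexity threshold at order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual informations based on Rényi divergences have been proposed as substitutes for the von Neumann mutual information that can be computed variationally for tensor network states. Here, we ask how the worst-case cost of computing them depends on the Rényi order. For every rational $\alpha\ge2$ and for $\alpha=\infty$, approximating the measured or sandwiched mutual information to within $1/4$ is PSPACE-hard on chains with site-dependent tensors and a large fixed local dimension. This holds at bond dimension three, and also for locally purified states of constant bond dimension. For every rational $1\le\alpha<2$, which includes the von Neumann case, a quantum computer can approximate the sandwiched mutual information of a locally purified chain in quasi-polynomial time, at any bond dimension. For the measured order two and for $\alpha=\infty$, we also prove without complexity assumptions that variational trial states can need exponential bond dimension, and that the long-chain limit is undecidable when one subsystem is an end site.

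## 1 Introduction

Tensor networks describe many mixed states of spin chains compactly, and give direct access to their correlation functions. Entropic quantities are harder to reach. The main example is the *mutual information*
$$
I(A:B)=S(\rho_A)+S(\rho_B)-S(\rho_{AB}),
$$
which obeys a thermal area law and controls all correlation functions [2]. It involves the logarithm of an exponentially large matrix, so it cannot be read off by contracting a matrix product density operator (MPDO).

Scalet, Alhambra, Styliaris and Cirac [1] proposed the *measured* and *maximal* Rényi mutual informations as computable alternatives. For integer orders $\alpha\ge2$ and for $\alpha=\infty$, these are optimization problems whose cost functions are tensor contractions, so they can be attacked with DMRG. An algorithm of this type for matrix product states has since been developed in [3]. The authors of [1] point out that convergence is not guaranteed, and that the maximal order involves a positivity test which is NP-hard for general matrix product operators [4]. They leave open whether the special form of their problem helps.

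This suggests a basic question: *at which orders is the Rényi mutual information easier to compute than the quantity it replaces?* We find that, in the worst case, all the orders proposed for variational computation are PSPACE-hard, already at bond dimension three. In contrast, for locally purified states, the von Neumann mutual information and the sandwiched orders between one and two have a quantum algorithm with quasi-polynomial running time. Unless all of PSPACE has such algorithms, order two is a sharp threshold for the sandwiched family on these states. Table 1 collects the results.

| | $1\le\alpha<2$ | $\alpha=2$ | $2<\alpha<\infty$ | $\alpha=\infty$ |
|---|---|---|---|---|
| $\widetilde I_\alpha$, locally purified | quantum quasi-polynomial | PSPACE-hard | PSPACE-hard | PSPACE-hard |
| $I^{\mathbb M}_\alpha$, locally purified | see Corollary 1 | PSPACE-hard | PSPACE-hard | PSPACE-hard |
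| Both, bond dimension three | – | PSPACE-hard | PSPACE-hard | PSPACE-hard |
| Trial bond dimension for $I^{\mathbb M}_\alpha$ | – | exponential | – | exponential |
| Long-chain limit of $I^{\mathbb M}_\alpha$ | – | undecidable | – | undecidable |

*Table 1: Worst-case results for the quantities of Section 2. A dash marks a case not treated here.*

The closest earlier hardness results concern the positivity of matrix product operators [4], the existence of translation-invariant purifications [5], and ground state energies at exponential precision, which Fefferman and Lin showed to be PSPACE-complete [6]. Our reduction also encodes a long computation in a small eigenvalue, by means of undirected configuration graphs [7]. The further work lies in reaching order two and bond dimension three with operators that are guaranteed to be states. On the algorithmic side, comparing the entropies of general efficiently preparable states is QSZK-complete [8]. Our algorithm exploits the geometry of the chain by merging intervals along a binary tree, an idea used for thermal state preparation in [9] and for MPDO approximation in [10].

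Section 2 defines the problems, and Section 3 gives the hardness results. Section 4 treats the variational algorithms, and Section 5 the orders below two. The proofs are in the Appendix.

## 2 Definitions of the computational problems

We consider a chain with sites $0,\dots,n$ of dimension $d$. The region $A$ is an initial segment and $B$ is its complement. For a state $\rho$ on the chain we write $\sigma=\rho_A\otimes\rho_B$. Logarithms are natural, and negative powers are taken on the support.

### 2.1 Rényi mutual information

For $\alpha>1$, the *sandwiched* mutual information is [11]
$$
\widetilde I_\alpha=\frac{\log\widetilde Q_\alpha(\rho\|\sigma)}{\alpha-1},\qquad
\widetilde Q_\alpha(\rho\|\sigma)=\operatorname{Tr}\big[(\sigma^{-\gamma}\rho\,\sigma^{-\gamma})^\alpha\big],\qquad
\gamma=\frac{\alpha-1}{2\alpha}.
$$
The *measured* mutual information $I^{\mathbb M}_\alpha$ is the supremum of $\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$ over all measurements, where $P$ and $Q$ are the outcome distributions for $\rho$ and $\sigma$. We put $\widetilde I_1=I$. At $\alpha=\infty$ both families give the *maximal* mutual information $I_\infty$.

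The two quantities singled out in [1] have the variational expressions [1, 12]
$$
I^{\mathbb M}_2=\log\sup_{\omega=\omega^\dagger}\big(2\operatorname{Tr}[\rho\omega]-\operatorname{Tr}[\sigma\omega^2]\big),\tag{1}
$$
$$
I_\infty=\log\inf\{\lambda:\langle\phi|\lambda\sigma-\rho|\phi\rangle\ge0\text{ for all }\phi\}.\tag{2}
$$
DMRG restricts $\omega$ to matrix product operators and $\phi$ to matrix product states.

### 2.2 Tensor network inputs

All networks have open boundaries. Their entries have rational real and imaginary parts, written in binary, and operators are divided by their trace. We use two input formats.

- An *MPDO* of bond dimension $D$ is a matrix product operator that is promised to be positive semidefinite and nonzero.
- A *locally purified state* of bond dimension $D$ is given by a matrix product state $\Psi$ of that bond dimension with one ancilla per site. The state $\rho$ is obtained by tracing out the ancillas.

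The dimensions of sites and ancillas are constants, except in Theorem 3. A family of locally purified states is *uniform* if it is obtained by repeating one tensor between a fixed number of fixed tensors at either end.

Besides additive approximation, we consider the *detection problem* for a quantity $\mathcal I$: decide whether $\mathcal I\le2^{-n}$ or $\mathcal I\ge2/3$, given that one of the two holds.

## 3 Hardness from order two on

The role of order two is visible for two perfectly correlated bits that equal $1$ with probability $\delta$. Their mutual information is
$$
J_\alpha=\frac1{\alpha-1}\log\big[(1-\delta)^{2-\alpha}+\delta^{2-\alpha}\big].
$$
As $\delta\to0$, this vanishes for $\alpha<2$ and stays at $\log2$ for $\alpha=2$. For $\alpha>2$ it diverges, as observed in [1]. From order two on, arbitrarily rare events therefore count. We will hide the second bit in the kernel of a many-body operator, using the following lemma.

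**Lemma 1.** *Let $R_0,R_1\ge0$ act on $B$, with $\operatorname{Tr}R_1=1$ and $T=\operatorname{Tr}R_0\ge1/\kappa\ge100$. Put $\delta=1/(T+1)$ and*
$$
\rho=\frac{|0\rangle\langle0|\otimes R_0+|1\rangle\langle1|\otimes R_1}{T+1},\qquad
\rho'=\frac{|0\rangle\langle0|\otimes R_0+|1\rangle\langle1|\otimes(R_0+R_1)}{2T+1}.\tag{3}
$$

*(a) If $R_1\le\kappa R_0$, then $\widetilde I_2(\rho)\le\kappa$ and $I_\infty(\rho')\le2\kappa$. Moreover, for $2<\alpha<\infty$,*
$$
\widetilde I_\alpha(\rho)\le J_\alpha+\log2-\frac{\alpha-2}{\alpha-1}\log\frac1\kappa .
$$

*(b) If a unit vector $v$ has $\langle v|R_0|v\rangle\le0.01$ and $\langle v|R_1|v\rangle\ge0.99$, then $I^{\mathbb M}_\alpha(\rho)\ge J_\alpha-0.021$ for $2\le\alpha<\infty$. Both $I_2^{\mathbb M}(\rho)$ and $I_\infty(\rho')$ are at least $2/3$.*

The proof is in Appendix C.1. In Appendix B we build $R_0$ from a nearest-neighbor Hamiltonian whose kernel records whether a Turing machine accepts. Conjugation by a product operator concentrates the kernel vector on one known string, as case (b) requires.

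This construction has a constant but large bond dimension. To lower it to three, we replace each interaction by a single product term.

**Lemma 2.** *Let $H=\sum_jh_j\ge0$ be a nearest-neighbor Hamiltonian on $(\mathbb C^d)^{\otimes n}$ with terms from a fixed finite set of rational Hermitian matrices. Embed each site in $\mathbb C^{d'}$, where $d'=d+8d^3$. For rational $0<\zeta\le1$, one can construct in polynomial time one-site operators $g_j,a_j,b_j$ such that*
$$
G=\sum_jg_j+\sum_ja_j\otimes b_{j+1}\ \ge\ H\oplus\mathbb 1 .
$$
*Moreover, for each $\psi\in\ker H$ there is a $\psi'$ with $\|\psi'-\psi\|\le\zeta\|\psi\|$ and $\langle\psi'|G|\psi'\rangle\le2\zeta\|\psi\|^2$.*

Here $H\oplus\mathbb 1$ acts as $H$ on the original chain and as the identity on its orthogonal complement. The proof, in Appendix C.2, is a second-order perturbation gadget in the sense of [13]. Its energy denominators form an invertible Cauchy matrix, which lets one product coupling generate an arbitrary two-site interaction. These lemmas lead to our main result.

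**Theorem 1 (Hardness).** *There is a local dimension for which the following holds, with $A=\{0\}$, on each of two classes of inputs: MPDOs of bond dimension three, and locally purified states whose tensors come from a fixed finite set.*

*(i) For every rational $\alpha\ge2$ and for $\alpha=\infty$, approximating $I^{\mathbb M}_\alpha$ or $\widetilde I_\alpha$ to additive error $1/4$ is PSPACE-hard.*

*(ii) The detection problems for $I_2^{\mathbb M}$ and $I_\infty$ are PSPACE-complete.*

We give the proof in Appendix C.3. It also shows that deciding positivity of a matrix product operator with site-dependent tensors is PSPACE-complete at bond dimension three.

At bond dimension two, the maximal mutual information can instead be found by one sweep from each end.

**Theorem 2 (Bond dimension two).** *For an MPDO of bond dimension two, $I_\infty$ can be computed exactly with polynomially many arithmetic operations, $O(n)$ eigenvalue problems of size at most $2d$, and one logarithm.*

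This counts operations on real numbers, not bits. The proof, in Appendix C.4, uses the cone structure behind the separability of such states [14].

Finally, the reduction can be run with the same tensor at every chain length (Appendix C.5).

**Theorem 3 (Long chains).** *Let $\mathcal I$ be $I_2^{\mathbb M}$ or $I_\infty$, with $A=\{0\}$. Given the tensors of a uniform family, of arbitrary finite dimensions, it is undecidable whether $\mathcal I\to0$ as $n\to\infty$ or $\mathcal I\ge2/3$ for all large $n$, even if one of the two is promised.*

## 4 Variational algorithms

A practical test of convergence, suggested in [1], is to raise the trial bond dimension until the estimate stops changing. This test can fail even if every restricted optimization is solved exactly.

**Theorem 4 (Exponentially long plateau).** *There are uniform families $\rho$ and $\rho'$ such that, for $A=\{0\}$ and all even $n\ge4$,*
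$$
I_2^{\mathbb M}(\rho)\ge2/3,\qquad I_\infty(\rho')\ge2/3 .
$$
*If $\omega$ and $\phi$ are restricted to bond dimension less than $2^{n/2}$, then Eq. (1) for $\rho$ and Eq. (2) for $\rho'$ give at most $2^{-n}$.*

The example is built on the colored bracket chain of Movassagh and Shor [15]. Case (b) of Lemma 1 holds, but the inequality of case (a) is satisfied on every vector of Schmidt rank below $2^{n/2}$. The details are in Appendix C.6.

## 5 Orders below two

Below order two, rare events can be neglected at a cost that does not depend on the length of the chain.

**Lemma 3.** *Let $\rho$ have a purification of Schmidt rank at most $D$ across the cut, and let $1<\alpha<2$. Suppose that $\tau_A\ge\rho_A$ and $\tau_B\ge\rho_B$ are positive definite with trace at most $1+\eta$. Then*
$$
\Big|\widetilde Q_\alpha(\rho\|\sigma)^{\frac1{2\alpha}}-\widetilde Q_\alpha(\rho\|\tau_A\otimes\tau_B)^{\frac1{2\alpha}}\Big|\le6D\,\eta^{\frac1\alpha-\frac12}.
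$$

The proof is in Appendix C.7. The regularized states still have exponentially small eigenvalues. We therefore work with their logarithms, and with the ratios of states that are comparable as operators. A quantum computer can pass between such states using block encodings, which we recall in Appendix A.

**Lemma 4.** *Let $\mu>0$ and $\nu=\mu^{1/2}K\mu^{1/2}$, where $\|\log\mu\|\le p$ and $1/p\le K\le p$. Fix a rational $r\in(0,1/2]$. Given block encodings of $\log\mu$ and $K$ with normalization at most $2p$, one obtains block encodings of*
$$
\log\nu,\qquad\nu^{-r}\mu^{r},\qquad\nu^{r}\mu^{-r}
$$
*to accuracy $\xi$, with normalization $\operatorname{poly}(p)$, using $\operatorname{poly}(p,\log(1/\xi))$ calls.*

We prove this in Appendix C.8. We then attach a reference state to each interval in a binary subdivision of the chain. It agrees with the product of the reference states of its two halves up to a factor $O(D^4)$. Applying Lemma 4 on each of the $O(\log n)$ levels gives the following theorem.

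**Theorem 5 (Quantum algorithm).** *Fix a rational $\alpha\in[1,2)$. Given a locally purified state of any bond dimension, described by $L$ bits, a quantum algorithm outputs $\widetilde I_\alpha(A:B)$ to additive error $\epsilon$, with probability at least $2/3$, in time $(L/\epsilon)^{O(\log n)}$.*

For the measured family we obtain the same threshold for the detection problem.

**Corollary 1.** *For $1<\alpha<2$, the detection problem for $I^{\mathbb M}_\alpha$ on locally purified states of bond dimension $\operatorname{poly}(n)$ can be solved in quantum quasi-polynomial time.*

Both are proved in Appendix C.9.

## 6 Conclusion

We have shown that the Rényi mutual informations proposed for variational computation are PSPACE-hard on chains of constant bond dimension. On locally purified chains, the von Neumann mutual information and the sandwiched orders between one and two are not, unless PSPACE has quasi-polynomial quantum algorithms.

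The hard instances are exponentially close to product states in trace norm, and their correlations come from rare events. Our results therefore do not rule out good performance of DMRG on particular families, such as thermal states. They show that a guarantee needs an assumption beyond small bond dimension and local purification.

Several cases remain open. We have not classified the additive approximation of $I^{\mathbb M}_\alpha$ below order two, or $I_2^{\mathbb M}$ at bond dimension two. It would also be interesting to know whether the hardness survives a fixed amount of noise on every site.

## Appendix A: Divergences and block encodings

For $\alpha>1$ we have $0\le I^{\mathbb M}_\alpha\le\widetilde I_\alpha$. For a state $\rho$ and any $\mu\ge0$, we also have [11]
$$
\rho\le\lambda\mu\quad\Longrightarrow\quad\widetilde Q_\alpha(\rho\|\mu)\le\lambda^{\alpha-1}.\tag{4}
$$
In terms of Schatten norms, $\widetilde Q_\alpha(YY^\dagger\|\mu)=\|\mu^{-\gamma}Y\|_{2\alpha}^{2\alpha}$. For $X,Y\ge0$, $0<r\le1$ and $\alpha\ge1$, the inequalities of Ando [16] and of Araki, Lieb and Thirring [17] read
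$$
\|X^r-Y^r\|_{1/r}\le\|X-Y\|_1^r,\qquad
\operatorname{Tr}[(YXY)^\alpha]\le\operatorname{Tr}[Y^{2\alpha}X^\alpha].\tag{5}
$$

A *block encoding* of $X$ with *normalization* $\lambda$ is a quantum circuit whose block with all ancillas in $|0\rangle$ equals $X/\lambda$. Ref. [18] provides the following operations:

1. linear combinations, products and adjoints;
2. $f(X)$, for Hermitian $X$ and a real polynomial $f$ bounded by a constant on $[-\lambda,\lambda]$;
3. inverses;
4. reduction of the normalization to twice a known bound on $\|X\|$;
5. preparation of $X\phi/\|X\phi\|$, given a circuit that prepares $\phi$.

Let $p$ bound the normalizations, coefficients, numbers of terms, degrees, norms of inverses and $1/\|X\phi\|$. At accuracy $\xi$, each operation multiplies the circuit size by at most $q=\operatorname{poly}(p,\log(1/\xi))$. An input error $e\in[\xi,1]$ causes an output error of at most $q\sqrt e$. After $k$ nested operations,
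$$
\text{the size has grown by a factor at most }q^k,\qquad\text{the error is at most }q^2\xi^{2^{-k}}.\tag{6}
$$

## Appendix B: Spin chains from rewriting rules

Let $\Sigma$ be an alphabet of $d$ letters, let $n\ge4$, and put $N=d^n$. On each bond of the sites $1,\dots,n$, choose a set of *rules* $ab\to a'b'$ and a set of *forbidden pairs* $ab$. Let $h_j=\sum_e|e\rangle\langle e|$, where $|e\rangle$ runs over the vectors $|ab\rangle-|a'b'\rangle$ for the rules and $|ab\rangle$ for the forbidden pairs of bond $j$. Put $H=\sum_jh_j$.

Two strings are *connected* if one can be turned into the other by applying rules in either direction. A string is *forbidden* if it contains a forbidden pair. The Cauchy–Schwarz inequality along a simple path gives, for every vector $\phi$,
$$
\begin{aligned}
|\phi_x-\phi_y|^2&\le N\langle\phi|H|\phi\rangle&&\text{if $x$ and $y$ are connected},\\
|\phi_x|^2&\le N\langle\phi|H|\phi\rangle&&\text{if $x$ is connected to a forbidden string}.
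\end{aligned}\tag{7}
$$

All our systems have a marker $\triangleright$ and a blank $\bullet$. The other letters are called *ordinary*. To load a word $w$ of ordinary letters, we use the rules
$$
\triangleright\,\bullet\to w_j\,\triangleright\quad\text{on bond }j\le n-2,\qquad
\triangleright\,\bullet\to w_{n-1}w_n\quad\text{on bond }n-1,
$$
and forbid $\triangleright\,b$ for every $b\ne\bullet$. All other rules involve only ordinary letters.

Let $s=\triangleright\bullet\cdots\bullet$, let $\mathcal C$ be its connected component, and put $\psi=\sum_{x\in\mathcal C}|x\rangle$. Every string in $\mathcal C$ has the form $u$ or $u\triangleright\bullet^k$, with $u$ ordinary and $k\ge1$, because these forms are preserved in both directions. In particular, $s$ is the only string in $\mathcal C$ that begins with $\triangleright$, and the only one with a single non-blank letter.

Let $F$ be the product operator that multiplies a string by $20d$ for each non-blank letter. Define
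$$
R_0=(2d)^{2n}FHF,\qquad R_1=|s\rangle\langle s|,\qquad\kappa=4^{-n}.\tag{8}
$$
Since $\langle s|H|s\rangle\ge1$, we have $\operatorname{Tr}R_0\ge1/\kappa\ge100$.

**Lemma 5.** *If $\mathcal C$ contains a forbidden string, the operators (8) satisfy case (a) of Lemma 1. Otherwise they satisfy case (b). The states (3) have local purifications whose tensors come from a finite set determined by $\Sigma$. Away from the ends, each tensor depends only on the rules and forbidden pairs of its two bonds.*

*Proof.* In the first case, Eq. (7) gives $|s\rangle\langle s|\le NH$. Conjugating by $F$ yields $R_1\le NFHF\le\kappa R_0$.

In the second case $H\psi=0$, so the unit vector $v\propto F^{-1}\psi$ lies in $\ker R_0$. At most $d^\ell$ strings of $\mathcal C$ have $\ell$ non-blank letters. Hence
$$
|\langle s|v\rangle|^{-2}\le1+\sum_{\ell\ge2}d^\ell(20d)^{2-2\ell}\le1+\frac1{399}.
$$

For the purification, give each ancilla a basis consisting of $\Sigma$ and two extra labels $e_1,e_2$ for every possible vector $e$. Let $Y_{j,e}$ act as $|e\rangle\langle e_1e_2|$ on bond $j$ and as $\sum_{a\in\Sigma}|a\rangle\langle a|$ on all other sites. These maps have mutually orthogonal row spaces, so $Y=\sum_{j,e}Y_{j,e}$ satisfies $YY^\dagger=H$. As a sum of nearest-neighbor terms, $Y$ has the usual matrix product form of constant bond dimension. The operator $(2d)^nFY$ purifies $R_0$, and its prefactor is absorbed site by site. The product state $R_1$ adds one to the bond dimension. The ancilla of site $0$ labels the two or three terms of Eq. (3). ∎

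## Appendix C: Technical proofs of main results

### C.1 Proof of Lemma 1

Write $p_0=1-\delta$, $p_1=\delta$, $\rho_0=R_0/T$ and $\rho_1=R_1$. Then $\rho_B=\delta(R_0+R_1)$. Since $A$ is classical,
$$
\widetilde Q_\alpha(\rho\|\sigma)=\sum_ap_a\widetilde Q_\alpha(\rho_a\|\rho_B).
$$

In case (a) we have $\rho_0\le\rho_B/p_0$ and $\rho_1\le\kappa\rho_B/\delta$. By Eq. (4),
$$
\widetilde Q_\alpha(\rho\|\sigma)\le(1-\delta)^{2-\alpha}+\kappa^{\alpha-1}\delta^{2-\alpha}.
$$
For $\alpha=2$ this is $1+\kappa$. For $\alpha>2$ it is at most $2\kappa^{\alpha-2}\delta^{2-\alpha}$, because $\delta/(1-\delta)=1/T\le\kappa$. This proves the claims for $\rho$. For $\rho'$, with $\mathbb 1$ the identity on the bit,
$$
\rho'\le\frac{1+\kappa}{2T+1}\,\mathbb 1\otimes R_0,\qquad
\rho'_A\otimes\rho'_B\ge\frac{2T}{(2T+1)^2}\,\mathbb 1\otimes R_0.\tag{9}
$$
Thus $\rho'\le(1+\kappa)^2\rho'_A\otimes\rho'_B$.

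In case (b), put $r_a=\langle v|R_a|v\rangle$. Measure the bit $a$, and measure $B$ with outcome $1$ on $v$ and outcome $0$ on its complement. Each of the two unequal pairs of outcomes has probability at most $0.01\delta$. Therefore $P(a,a)\ge0.99p_a$ and $P(a,a)\ge0.99P_B(a)$. It follows that
$$
e^{(\alpha-1)I^{\mathbb M}_\alpha}\ge\sum_aP(a,a)^\alpha\big(p_aP_B(a)\big)^{1-\alpha}\ge0.99^\alpha\sum_ap_a^{2-\alpha}.
$$
The claims for $\rho$ follow from $\alpha/(\alpha-1)\le2$ and $J_2=\log2$. Testing Eq. (2) on $|1\rangle|v\rangle$ gives
$$
e^{I_\infty(\rho')}\ge\frac{2T+1}{T+1}\cdot\frac{r_0+r_1}{2r_0+r_1}\ge\frac{201}{101}\cdot\frac1{1.01}>e^{2/3}.\qquad∎
$$

### C.2 Proof of Lemma 2

Fix a basis $P_1,\dots,P_{d^2}$ of the Hermitian matrices that consists of rational positive definite matrices. On one bond, write $h=\sum_kP_k\otimes S_k$. The Cauchy matrix $C_{kl}=1/(k+l)$ is invertible. For a large integer $c$, the matrices
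$$
Q_l=c\mathbb 1-\sum_k(C^{-1})_{lk}S_k
$$
are positive definite, and
$$
h=o\otimes\mathbb 1-\sum_{k,l}\frac{P_k\otimes Q_l}{k+l},\qquad o=c\sum_{k,l}C_{kl}P_k.\tag{10}
$$
Factor $P_k=A_k^\dagger A_k$ and $Q_l=B_l^\dagger B_l$ with rational $4d\times d$ matrices. This is possible by symmetric Gaussian elimination, since each positive rational pivot is a sum of four rational squares.

Enlarge each site to $\mathbb C^d\oplus\bigoplus_k\mathcal E_k\oplus\bigoplus_l\mathcal E'_l$, where every new summand has dimension $4d$. Let $H_0$ be the sum of one-site terms that assign these summands the energies $0$, $k$ and $l$. Regard $A_k$ and $B_l$ as maps from $\mathbb C^d$ to $\mathcal E_k$ and $\mathcal E_l'$. Using the matrices of bond $j$ in the $j$th term, set
$$
V=\sum_j\Big(\sum_k(A_k+A_k^\dagger)\Big)_j\otimes\Big(\sum_l(B_l+B_l^\dagger)\Big)_{j+1},\qquad O=\sum_jo_j,
$$
where $o_j$ vanishes on the new summands.

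Let $\Pi$ project onto the original chain. Then $\Pi V\Pi=0$, $[O,\Pi]=0$ and $H_0\ge\mathbb 1-\Pi$. Different terms of $V$ excite different pairs of sites. Equation (10) therefore gives
$$
\Pi(O-VH_0^{-1}V)\Pi=H.
$$
Choose an integer $m=O(n)$ with $m\ge1+\|V\|+\|O\|$. Put $t=4m^3/\zeta$ and
$$
G=t^2H_0+tV+O+\zeta\mathbb 1.
$$
This has the required form.

Write a vector as $\phi=x+z/t$ with $\Pi x=x$ and $\Pi z=0$, and let $y=z+H_0^{-1}Vx$. Completing the square,
$$
\langle\phi|G|\phi\rangle=\langle x|H|x\rangle+\langle y|H_0|y\rangle+\langle z|(V/t+O/t^2)|z\rangle+\zeta\|\phi\|^2.\tag{11}
$$
The third term has modulus at most $m\|z\|^2/t$. Since $\|z\|^2\le2\|y\|^2+2m^2\|x\|^2$,
$$
\Big(\frac mt+\frac1{t^2}\Big)\|z\|^2\le\frac{\zeta}{2m^2}\|z\|^2\le\|y\|^2+\zeta\|x\|^2.
$$
So Eq. (11) is at least $\langle x|H|x\rangle+\|z/t\|^2$, which proves $G\ge H\oplus\mathbb 1$.

For $\psi\in\ker H$, take $x=\psi$ and $y=0$. Then $\|z\|\le m\|\psi\|$, and $\psi'=\phi$ satisfies $\|\psi'-\psi\|\le\zeta\|\psi\|/4$. Equation (11) is at most $(\frac14+\frac{17}{16})\zeta\|\psi\|^2$. ∎

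### C.3 Proof of Theorem 1

*Encoding a machine.* By padding, there is a fixed deterministic one-tape machine that decides a PSPACE-complete language without leaving its end-marked input. We may assume that it starts on the last cell and moves its head at every step.

The ordinary letters are the tape symbols and the head letters $(q,a)$, consisting of a state and a symbol. Each step of the machine is a rule on two adjacent letters. We load the initial configuration $w$ as in Appendix B, and forbid all pairs that contain a rejecting head letter.

Suppose the machine rejects. Then $s$ is connected to a forbidden string. So is every other string beginning with $\triangleright$, because its marker can advance until it meets a non-blank letter. Let $P$ project site $1$ onto $\triangleright$. Summing Eq. (7) gives
$$
P\le N^2H.\tag{12}
$$

Suppose the machine accepts. Each string in $\mathcal C$ has exactly one marker or head letter, and hence at most one successor under the rules. A finite connected graph with this property has at most one vertex without a successor. Here that vertex is the accepting configuration. Rejecting configurations have no successor, so $\mathcal C$ contains none. By the form of its strings, $\mathcal C$ contains no other forbidden string either.

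*Locally purified states.* By Lemma 5, rejection gives case (a) of Lemma 1 with $\kappa=4^{-n}$, and acceptance gives case (b). Since $I^{\mathbb M}_\alpha\le\widetilde I_\alpha$, both cases apply to both families. This proves hardness of detection and of approximation for $\alpha=2$, using $\rho$, and for $\alpha=\infty$, using $\rho'$.

For $2<\alpha<\infty$ and large $n$, the value is either at least $J_\alpha-0.021$ or at most $J_\alpha-1$. The number $\delta$ is obtained by tensor contraction, so $J_\alpha$ can be approximated in polynomial time. An estimate with error $1/4$ therefore decides the instance.

*Bond dimension three.* Put
$$
\eta=\frac1{100nd'},\qquad\Lambda=10^3N\eta^{-n},\qquad\zeta=\frac1{4^nN^2\Lambda}.
$$
These numbers have polynomially many bits. Let $G$ be given by Lemma 2. On the enlarged chain, let $F'$ be the product operator that acts as $P+\Lambda(\mathbb 1-P)$ on site $1$, and as $|\bullet\rangle\langle\bullet|+\eta(\mathbb 1-|\bullet\rangle\langle\bullet|)$ on each other site. Define
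$$
R_0=4^nN^2F'GF',\qquad R_1=F'PF'/Z,
$$
where $Z=\operatorname{Tr}[F'PF']=(1+(d'-1)\eta^2)^{n-1}\in[1,1.001]$. Both operators are positive semidefinite, and $\operatorname{Tr}R_0\ge\langle s|R_0|s\rangle\ge4^n$.

Across a bond $j\ge1$, both $G$ and $P$ can be written with the same three right factors: the identity, $b_{j+1}$, and the sum of the terms of $G$ to the right of the bond. Conjugation by $F'$ does not change their number. Across the bond next to site $0$, the right factors are $R_0$ and $R_1$. This gives explicit MPDOs of bond dimension three for the states (3).

If the machine rejects, Eq. (12) and $[P,\Pi]=0$ give $P\le N^2(H\oplus\mathbb 1)\le N^2G$. Hence $R_1\le4^{-n}R_0$.

If it accepts, take the vector $\psi'$ that Lemma 2 assigns to $\psi$. No string in $\psi-|s\rangle$ begins with $\triangleright$, and $\|\psi\|^2\le N$. Thus
$$
\big\|F'^{-1}\psi'-|s\rangle\big\|\le\eta^{-n}\sqrt N\,(\Lambda^{-1}+\zeta)\le0.002 .
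$$
For the unit vector $v\propto F'^{-1}\psi'$, we obtain
$$
\langle v|R_1|v\rangle\ge\frac{|\langle s|v\rangle|^2}{Z}\ge0.99,\qquad
\langle v|R_0|v\rangle\le\frac{4^nN^2\cdot2\zeta N}{0.998^2}\le0.01 .
$$
Lemma 1 now applies as before. Also, $4^{-n}R_0-R_1$ is positive semidefinite exactly when the machine rejects. This proves hardness of the positivity problem.

*Membership in PSPACE.* Characteristic polynomials of rational matrices, and solutions of rational linear systems, can be computed in space polylogarithmic in the input size [19]. Each entry of $\rho$ and $\sigma$ is computable in polynomial time. These algorithms therefore run in polynomial space on our exponentially large matrices.

The stationarity condition for Eq. (1) is $\sigma\omega+\omega\sigma=2\rho$. It is solvable because $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and every solution has $\operatorname{Tr}[\rho\omega]=e^{I_2^{\mathbb M}}$. For $I_\infty$ it suffices to test whether $\frac32\sigma-\rho\ge0$. Positivity of a Hermitian matrix is determined by the signs of the coefficients of its characteristic polynomial. ∎

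### C.4 Proof of Theorem 2

Let $\mathcal R_j$ be the real space of operators $\operatorname{Tr}_{<j}[(X\otimes\mathbb 1)\rho]$ with $X$ Hermitian. It has dimension at most two. Its positive semidefinite elements form a closed pointed cone that spans it. This cone is generated by a basis of one or two states $R^j_a$.

For Hermitian $W_a$ on any further system,
$$
\sum_aW_a\otimes R_a^j\ge0\quad\Longleftrightarrow\quad W_a\ge0\text{ for all }a.\tag{13}
$$
Only the forward direction with two generators needs an argument. No $R_1^j-\varepsilon R_2^j$ with $\varepsilon>0$ is positive semidefinite. Hence some vector is annihilated by $R^j_1$ but not by $R^j_2$. Taking the expectation in this vector gives $W_2\ge0$. The same argument gives $W_1\ge0$.

Each element of $\mathcal R_j$ has the form $\sum_aW_a\otimes R_a^{j+1}$, with $d\times d$ matrices $W_a$ that depend linearly on the element. Bases of the spaces and these linear maps follow from the tensors by linear algebra. By Eq. (13), positivity of the element is positivity of the matrix $\bigoplus_aW_a$.

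The marginal of $\rho$ on the sites $\ge j$ is an interior point of the cone. The two extreme generalized eigenvalues of an independent element relative to this marginal, on its support, therefore give the generators $R_a^j$. This is an eigenvalue problem of size at most $2d$.

Sweeping from both ends to the cut gives $\rho=\sum_{a,b}p_{ab}L_a\otimes R_b$, where $L_a$ and $R_b$ are the generators on $A$ and $B$. Applying Eq. (13) on both sides shows that $p$ is a probability distribution. It also shows that $\rho\le\lambda\sigma$ exactly when $p_{ab}\le\lambda p^A_ap^B_b$ for all $a,b$, where $p^A$ and $p^B$ are the marginals. Hence $I_\infty=\log\max_{a,b}p_{ab}/(p^A_ap^B_b)$. ∎

### C.5 Proof of Theorem 3

Given a Turing machine, construct a second one that starts at the right end of an empty tape that is infinite to the left. It accepts if the first machine halts, and otherwise visits arbitrarily many cells. Encode it on $n$ cells as in Appendix C.3. Treat a head letter on site $1$ as rejecting, by forbidding it and deleting its outgoing rules.

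The rules are the same on all bonds away from the ends, so Lemma 5 gives uniform families $\rho$ and $\rho'$. If the first machine never halts, case (a) of Lemma 1 holds for every $n\ge4$. If it halts, case (b) holds for all large $n$. Distinguishing the two would decide the halting problem. ∎

### C.6 Proof of Theorem 4

Take as ordinary letters a neutral letter $\circ$ and the brackets $(,\ ),\ [,\ ]$, so that $d=7$. Load $w=\circ\cdots\circ$. Use the rules
$$
\circ\,c\to c\,\circ\quad\text{for each bracket }c,\qquad\circ\,\circ\to(\,),\qquad\circ\,\circ\to[\,],
$$
and forbid the mismatched pairs $(\,]$ and $[\,)$. The brackets of every string in $\mathcal C$ are correctly matched, so $\mathcal C$ contains no forbidden string. Lemmas 5 and 1 give uniform families with the stated lower bounds.

Let $\phi$ be a vector on $B$ of Schmidt rank below $2^{n/2}$ across the middle of $B$. We claim that
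$$
|\phi_s|^2\le2^nN\langle\phi|H|\phi\rangle.\tag{14}
$$
Suppose not, and scale so that $\phi_s=1$. Consider strings $xy$, where $x$ consists of $n/2$ opening brackets and $y$ of $n/2$ closing brackets. If $y$ is the mirror image of $x$, then $xy$ is connected to $s$. Otherwise, erasing matched pairs from the center connects it to a forbidden string.

By Eq. (7), the $2^{n/2}\times2^{n/2}$ matrix $(\phi_{xy})$ then differs from a permutation matrix by less than $2^{-n/2}$ in every entry. It is therefore invertible, which contradicts the rank assumption.

Applying Eq. (14) to $F\phi$, which has the same Schmidt rank, gives
$$
\langle\phi|R_1|\phi\rangle\le\kappa\langle\phi|R_0|\phi\rangle.\tag{15}
$$
Thus Eq. (9) holds in expectation on every allowed trial vector. The restricted value of Eq. (2) for $\rho'$ is at most $2\kappa\le2^{-n}$.

Now let $\omega$ be a Hermitian matrix product operator of bond dimension below $2^{n/2}$. In the notation of Appendix C.1, put $\omega_a=\langle a|\omega|a\rangle$ and $u_a=\operatorname{Tr}[\rho_a\omega_a]$. Dropping the off-diagonal blocks gives
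$$
\operatorname{Tr}[\sigma\omega^2]\ge\sum_ap_a\operatorname{Tr}[\rho_B\omega_a^2].
$$
We have $\operatorname{Tr}[\rho_B\omega_0^2]\ge p_0u_0^2$. Every column of $\omega_1$ satisfies Eq. (15), and summing over the columns gives
$$
\operatorname{Tr}[\rho_B\omega_1^2]\ge\delta\operatorname{Tr}[R_0\omega_1^2]\ge\frac\delta\kappa\operatorname{Tr}[R_1\omega_1^2]\ge\frac\delta\kappa u_1^2.
$$
The cost function in Eq. (1) is therefore at most
$$
(2p_0u_0-p_0^2u_0^2)+(2\delta u_1-\delta^2u_1^2/\kappa)\le1+\kappa.\qquad∎
$$

### C.7 Proof of Lemma 3

View the purification as an operator from the ancillas to the physical space. Its Schmidt decomposition reads
$$
Y=\sum_{i\le D}\sqrt{p_i}\,Y_i\otimes Z_i,\qquad\rho=YY^\dagger,\qquad\|Y_i\|_2=\|Z_i\|_2=1.
$$
Since $p_iY_iY_i^\dagger\le\rho_A\le\tau_A$, Eq. (4) gives
$$
\|\rho_A^{-\gamma}Y_i\|_{2\alpha}\le p_i^{-\gamma},\qquad\|\tau_A^{-\gamma}Y_i\|_{2\alpha}\le p_i^{-\gamma}.\tag{16}
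$$

Put $E=\mathbb 1-\tau_A^{-1/2}\rho_A^{1/2}$, so that $\|E\|\le2$. Using $\frac12-\gamma=\frac1{2\alpha}$,
$$
(\rho_A^{-\gamma}-\tau_A^{-\gamma})\rho_A^{1/2}=\big(\rho_A^{\frac1{2\alpha}}-\tau_A^{\frac1{2\alpha}}\big)+\tau_A^{\frac1{2\alpha}}E .
$$
By Ando's inequality, the first term has $2\alpha$-norm at most $\eta^{1/(2\alpha)}$. For the second, the two inequalities (5) give
$$
\|\tau_A^{\frac1{2\alpha}}E\|_{2\alpha}^{2\alpha}\le\operatorname{Tr}[\tau_A(EE^\dagger)^\alpha]\le4^{\alpha-1}\|\tau_A^{1/2}-\rho_A^{1/2}\|_2^2\le4^{\alpha-1}\eta.
$$
We can write $Y_i=p_i^{-1/2}\rho_A^{1/2}C_i$ with $\|C_i\|\le1$. Therefore
$$
\|(\rho_A^{-\gamma}-\tau_A^{-\gamma})Y_i\|_{2\alpha}\le3\eta^{\frac1{2\alpha}}p_i^{-1/2}.\tag{17}
$$
The same estimates hold on $B$.

By Eqs. (16) and (17), the $i$th term of $(\sigma^{-\gamma}-(\tau_A\otimes\tau_B)^{-\gamma})Y$ has $2\alpha$-norm at most
$$
\min\big\{2p_i^{\frac1\alpha-\frac12},\ 6\eta^{\frac1{2\alpha}}p_i^{-\gamma}\big\}.
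$$
For $p_i\le\eta$ we use the first bound, which is where $\alpha<2$ enters. For $p_i>\eta$ we use the second. In both cases the result is at most $6\eta^{1/\alpha-1/2}$. Summing over $i$ proves the lemma. ∎

### C.8 Proof of Lemma 4

Put $h=\log\mu$. For real $u$, define
$$
a_u=(1+e^{u-h})^{-1/2},\qquad b_u=(1+e^{h-u})^{-1/2},\qquad M_u=a_uKa_u+b_u^2 .
$$
Since $a_u^2+b_u^2=\mathbb 1$, we have $1/p\le M_u\le p$. Moreover,
$$
\nu+e^u=(\mu+e^u)^{1/2}M_u(\mu+e^u)^{1/2}.
$$
Inserting this into the resolvent integrals for the logarithm and for $x^{-r}$ gives
$$
\log\nu=h+\int_{\mathbb R}b_u(\mathbb 1-M_u^{-1})b_u\,du,
$$
$$
\nu^{-r}\mu^r=\frac{\sin\pi r}{\pi}\int_{\mathbb R}b_uM_u^{-1}a_u^{2r}b_u^{1-2r}\,du.
$$

For $|\operatorname{Im}z|\le\pi/2$ we have $|1+e^z|\ge\max\{1,|e^z|\}$. So $a_u$, $b_u$ and $a_u^{2r}b_u^{1-2r}$ are functions of $h-u$ that are analytic and bounded by one in this strip. On $[-2p,2p]$, truncated Chebyshev series of degree $\operatorname{poly}(p,\log(1/\xi))$ approximate them to accuracy $\xi$. Operations 1–3 of Appendix A thus encode both integrands.

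Next consider the strip $|\operatorname{Im}u|\le c/p^2$, for a small constant $c$. There $M_u$ differs from $M_{\operatorname{Re}u}$ by at most $1/(2p)$, so $\|M_u^{-1}\|\le2p$. Using $\mathbb 1-M_u^{-1}=M_u^{-1}a_u(K-\mathbb 1)a_u$, both integrands are analytic in this strip and bounded by
$$
\operatorname{poly}(p)\min\{1,e^{-r(|\operatorname{Re}u|-p)}\}.
$$
The trapezoidal rule with step $\Delta\le c/p^2$ therefore has error $\operatorname{poly}(p)\,e^{-2\pi c/(p^2\Delta)}$ [20]. After truncating the tails, $\operatorname{poly}(p,\log(1/\xi))$ nodes suffice.

Finally, $\mu/p\le\nu\le p\mu$, and $x^{2r}$ is operator monotone. Hence the singular values of $\nu^{-r}\mu^r$ lie in $[p^{-r},p^r]$. Its inverse adjoint is $\nu^r\mu^{-r}$, and operation 4 resets the normalizations. Only a constant number of operations are nested. ∎

### C.9 Proofs of Theorem 5 and Corollary 1

*Reference states.* Subdivide each of $A$ and $B$ along a balanced binary tree. For an interval $X$, contract the tensors of $\Psi$ over $X$, leaving the outer bonds open. The resulting vectors span a space $\mathcal V_X$ of dimension $k_X\le D^2$. If $X$ has halves $X_1$ and $X_2$, then $\mathcal V_X\subseteq\mathcal V_{X_1}\otimes\mathcal V_{X_2}$. Also, $\Psi\in\mathcal V_A\otimes\mathcal V_B$.

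Choose orthonormal bases $e^X_i$ by Gram–Schmidt. All Gram matrices are exact rational tensor contractions. The coefficients of $e_i^X$ in the product basis of its halves, and those of $\Psi/\|\Psi\|$, are therefore computable classically to polynomially many bits. They have modulus at most one.

Define the physical operators
$$
E^X_{ij}=\operatorname{Tr}_{\rm anc}|e_i^X\rangle\langle e_j^X|,\qquad\Omega_X=\sum_iE^X_{ii},\qquad
\mu_X=\frac{\Omega_X}{2k_X}+\frac12\mu_{X_1}\otimes\mu_{X_2}.
$$
For a single site, replace $\mu_{X_1}\otimes\mu_{X_2}$ by $\mathbb 1/d$. Each $\mu_X$ is a state, and $\Omega_X\le2D^2\mu_X$. The inclusion of the spaces gives $\Omega_X\le\Omega_{X_1}\otimes\Omega_{X_2}$. Consequently,
$$
\tfrac12\,\mu_{X_1}\otimes\mu_{X_2}\le\mu_X\le3D^4\,\mu_{X_1}\otimes\mu_{X_2}.\tag{18}
$$
Iterating the lower bound, and applying Cauchy–Schwarz to $E^X_{ij}$, gives
$$
\|\log\mu_X\|\le|X|\log(4d),\qquad\|\mu_X^{-1/2}E^X_{ij}\mu_X^{-1/2}\|\le2D^2.\tag{19}
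$$

*Recursion.* For each $X$ we construct block encodings of the operators in Eq. (19), and a circuit for the purification $|\mu_X^{1/2}\rangle$. For single sites these objects have constant dimension and are compiled directly.

For a larger interval, put $\mu=\mu_{X_1}\otimes\mu_{X_2}$. Each $\mu^{-1/2}E^X_{ij}\mu^{-1/2}$ is a known linear combination of at most $D^8$ tensor products of operators already encoded. This also gives $K=\mu^{-1/2}\mu_X\mu^{-1/2}$, which is well conditioned by Eq. (18).

Lemma 4 with $r=1/2$ supplies $\log\mu_X$, $\mu_X^{-1/2}\mu^{1/2}$ and $\mu_X^{1/2}\mu^{-1/2}$. Conjugation by the second operator gives $\mu_X^{-1/2}E^X_{ij}\mu_X^{-1/2}$. Applying the third to $|\mu^{1/2}\rangle$ prepares $|\mu_X^{1/2}\rangle$. We then reset the normalizations using Eq. (19), so they do not grow from level to level.

*The cut.* For a small $\eta$, put
$$
\tau_A=\rho_A+\eta\mu_A,\qquad\tau_B=\rho_B+\eta\mu_B,\qquad\tau=\tau_A\otimes\tau_B,\qquad\rho_\eta=\rho+\eta\tau .
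$$
The operators $\rho_A$, $\rho_B$ and $\rho$ are known linear combinations of the $E^A_{ij}$, the $E^B_{ij}$ and their products. Since $\rho_A\le\Omega_A$, $\rho_B\le\Omega_B$ and $\rho\le\Omega_A\otimes\Omega_B$, we have
$$
\eta\mu_A\le\tau_A\le(2D^2+\eta)\mu_A,\qquad\eta\tau\le\rho_\eta\le(4D^4\eta^{-2}+\eta)\tau,
$$
and likewise for $\tau_B$. The step used in the recursion therefore passes from $\mu_A$ to $\tau_A$, from $\mu_B$ to $\tau_B$, and from $\tau$ to $\rho_\eta$. It gives their logarithms and normalized purifications, as well as $K=\tau^{-1/2}\rho_\eta\tau^{-1/2}$. All their traces are known.

For $\alpha=1$, sampling the logarithms estimates the entropies of the normalized $\tau_A$, $\tau_B$ and $\rho_\eta$. These states are within $O(\eta)$ of $\rho_A$, $\rho_B$ and $\rho$ in trace norm. By the Fannes inequality, the error in $I$ is $O(\eta n\log d+\eta\log(1/\eta))$.

For $1<\alpha<2$, let
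$$
\Theta=\tau^{-\gamma}\rho_\eta\tau^{-\gamma}=\tau^{\frac1{2\alpha}}K\tau^{\frac1{2\alpha}}.
$$
Apply Lemma 4 to $\mu=\tau^{1/\alpha}$ and $\nu=\Theta$, with $r=(\alpha-1)/2$. It encodes $W=\Theta^r\tau^{-\gamma}$, and
$$
\operatorname{Tr}[W\rho_\eta W^\dagger]=\operatorname{Tr}\Theta^\alpha .
$$
The left side is estimated by sampling. The norm $\|\Theta\|_\alpha$ differs from $\|\tau^{-\gamma}\rho\tau^{-\gamma}\|_\alpha$ by at most $\eta\|\tau^{1/\alpha}\|_\alpha\le4\eta$. Now use Lemma 3 and $\widetilde Q_\alpha(\rho\|\sigma)\ge1$. They show that $\frac1{\alpha-1}\log\operatorname{Tr}\Theta^\alpha$ is within $\epsilon/2$ of $\widetilde I_\alpha$ once $\eta\le(c_\alpha\epsilon/D)^{2\alpha/(2-\alpha)}$, for a constant $c_\alpha>0$.

*Running time.* In both cases $1/\eta$, all normalizations and condition numbers, and the number of samples are polynomial in $L/\epsilon$. The operations are nested to depth $k=O(\log n)$. Since $2^k$ is polynomial in $n$, Eq. (6) shows that a polynomial value of $\log(1/\xi)$ makes the circuit error negligible. The total time is $(L/\epsilon)^{O(\log n)}$. This proves Theorem 5.

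*The measured detection problem.* Put $\Delta=\|\rho-\sigma\|_1$. For any measurement, let $y=P/Q-1$. Then $\mathbb E_Qy=0$ and $\mathbb E_Q|y|\le\Delta$. The area law $I_2^{\mathbb M}\le2\log D$ for locally purified states [1, Theorem 5] gives $\mathbb E_Qy^2\le D^2$.

For $y\ge-1$ and $1<\alpha<2$, we have $(1+y)^\alpha\le1+\alpha y+|y|^\alpha$. Hölder's inequality therefore yields
$$
e^{(\alpha-1)I^{\mathbb M}_\alpha}\le1+\Delta^{2-\alpha}D^{2\alpha-2}.
$$
If $I_\alpha^{\mathbb M}\ge2/3$, Pinsker's inequality now gives $I\ge\Delta^2/2\ge1/\operatorname{poly}(D)$.

If $I_\alpha^{\mathbb M}\le2^{-n}$, we use $\Delta^2/2\le I^{\mathbb M}_\alpha$ [1, Lemma 4]. The Fannes inequality then gives $I=S(\sigma)-S(\rho)=O(n2^{-n/2})$. For $D=\operatorname{poly}(n)$ and large $n$, Theorem 5 at $\alpha=1$ distinguishes the two cases. For bounded $n$ the matrices have constant size, and the problem is solved directly. ∎
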